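# Mining Maximally Constrained Tree Patterns in Labeled Graphs: Quadratic for Tree-Width Two, NP-Hard Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially injective homomorphisms match a tree pattern in polynomial time if the tree and its injectivity constraints together have bounded tree-width. Schulz, Horváth, Welke, and Wrobel state that, for every constant $k$, the frequent patterns that are maximally constrained for tree-width $k$ can be listed in incremental polynomial time. We show that their algorithm misses frequent patterns for every $k\ge2$, and we determine how much of the statement can be recovered. For every $k\ge3$, no algorithm solves the problem in output polynomial time unless P = NP. This holds for two labels and for databases of bounded-degree trees, with one additional six-vertex graph if $k=3$. For $k=2$ we give an incremental polynomial algorithm whose total time is quadratic in the number of patterns. Under the strong exponential time hypothesis, the exponent 2 is optimal for labeled graphs, so polynomial delay is impossible.

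## 1 Introduction

The cost of frequent pattern mining has two sources: matching a pattern against the data, and finding the patterns worth matching. Schulz, Horváth, Welke, and Wrobel [14] control the first by *partially injective homomorphisms*. Their patterns are trees in which selected vertex pairs must be mapped to distinct vertices. If these pairs and the tree edges form a graph of tree-width at most a constant $k$, matching takes polynomial time [3].

For the second, they observe that the cores of such patterns have no finite and complete refinement operator. They therefore turn to *maximally constrained* patterns, whose edges and constraints form a $k$-tree. Their main theorem [14, Theorem 2], published without proof, states that adding one vertex at a time lists all frequent patterns of this kind in incremental polynomial time.

We ask for the best guarantee that any algorithm can give for this problem. Let $N$ be the number of patterns to be listed. Up to factors polynomial in the database size and the pattern size bound, the answer for labeled graphs is as follows.

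| Tree-width | Total time | Reference |
|---|---|---|
| $k=1$ | $N$, with polynomial delay | folklore (Sect. 5.1) |
| $k=2$ | $N^2$, and not $N^{2-\varepsilon}$ under SETH | Theorems 3 and 4 |
| $k\ge3$ | not bounded by any function of $N$, unless P = NP | Theorem 2 |

Thus the main theorem of [14] does not hold as stated. The algorithm is incomplete for every $k\ge2$, even on unlabeled graphs. For $k\ge3$ and two labels, no other algorithm achieves the stated guarantee unless P = NP. The reason is that a tree is dismantled at its leaves and a $k$-tree at its simplicial vertices, and a pattern need not have a vertex that is both.

The lower bound for $k\ge3$ uses transaction graphs of tree-width at most two. On such graphs, ordinary frequent connected subgraphs can be listed in incremental polynomial time [5]. Relaxing subgraph isomorphism therefore makes mining *harder* here. At the other end of the scale, frequent rooted trees under homomorphism can also be listed in incremental polynomial time [4]. Hardness on tree databases is known for *maximal frequent* patterns [8, 9]. That is a different requirement: being maximally constrained is a syntactic property, independent of the data.

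For $k=2$ we obtain a natural problem that, under SETH, separates incremental polynomial time from polynomial delay, with matching bounds. Capelli and Strozecki [2] separated the levels of incremental polynomial time under ETH, using problems constructed for that purpose.

Three ideas in the proofs are borrowed. Deciding a hard problem by running a listing algorithm against a clock goes back to [10]. Encoding vertex covers as common supersequences follows [11, 12]. Splitting the variables of a formula into halves to obtain a quadratic lower bound is due to Williams [15].

Sect. 2 fixes the notation, and Sect. 3 examines refinement operators. Sect. 4 treats $k\ge3$ and Sect. 5 treats $k=2$. Sect. 6 lists the cases that remain open.

## 2 Notions and Notation

Graphs are simple and undirected, with labels on vertices and edges. Homomorphisms preserve labels. A *$k$-tree* is built from a clique on $k+1$ vertices by repeatedly joining a new vertex to a $k$-clique. We use the following standard facts, which follow by induction on this construction (cf. [13]).

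- **(K1)** A $k$-tree on $j$ vertices has $kj-\binom{k+1}{2}$ edges and $j-k$ cliques of size $k+1$. Every vertex and every edge lies in such a clique.
- **(K2)** Adding a vertex adjacent to all others turns a $k$-tree into a $(k+1)$-tree.
- **(K3)** Deleting an independent set from a 2-tree leaves a connected graph.
- **(K4)** The construction of a $k$-tree can be started from any of its $k$-cliques.

A *pattern* is a pair $P=(H,\mathcal C)$, where $H$ is a tree and $\mathcal C$ is a set of non-adjacent vertex pairs of $H$, the *constraints*. Put $\bar P=(V(H),E(H)\cup\mathcal C)$. Two vertices are *separated* if they are adjacent in $\bar P$. An *embedding* of $P$ into a graph $G$ is a homomorphism $H\to G$ under which separated vertices have distinct images. Two patterns are *model equivalent* if they embed into the same graphs. Isomorphic patterns are identified.

The set $\mathcal L^k_{\max}$ consists of the patterns $P$ for which $\bar P$ is a complete graph on at most $k$ vertices or a $k$-tree. We call $P$ *small* in the first case and *large* in the second. We write $(H,\mathcal C)\preceq(H',\mathcal C')$ if, up to isomorphism, $H$ is a subtree of $H'$ and $\mathcal C\subseteq\mathcal C'$. This is the order $\preceq_{\rm si}$ of [14]. For a constant $k$, the problem posed there is the following.

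**Frequent Maximally Constrained Tree Mining (FMCTM$_k$).** The input is a finite set $\mathcal D$ of graphs and positive integers $t,h$. A pattern is *frequent* if it embeds into at least $t$ graphs of $\mathcal D$. The task is to list the frequent patterns of $\mathcal L^k_{\max}$ with at most $h$ vertices.

Let $I$ be the input size, with $h$ in unary, and let $N$ be the number of patterns to be listed, taken to be at least 1. An algorithm is *output polynomial* if its total time is polynomial in $I$ and $N$. It is *incremental polynomial* if, after $i$ outputs, it prints the next one or stops within time polynomial in $I$ and $i$. It has *polynomial delay* if this time is polynomial in $I$ alone.

Frequency can be tested in polynomial time [3, 14]. Patterns in $\mathcal L^k_{\max}$ also have canonical codes computable in polynomial time, by the usual method for $k$-trees (cf. [1]). The containment graph between the $k$-cliques and $(k+1)$-cliques of a large pattern is a tree. Root it at an ordered $k$-clique. At each $(k+1)$-clique, record the label of the new vertex and its edges and constraints to the other $k$ vertices. At each further $k$-clique, record which vertex is dropped. Canonize this labeled rooted tree, including the data of the root, and minimize over the roots. The same encoding gives:

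- **(K5)** Over a fixed alphabet, $\mathcal L^k_{\max}$ has $2^{O(j)}$ patterns with at most $j$ vertices, and they can be generated in time $2^{O(j)}$.

The *exponential time hypothesis* (ETH) implies that Vertex Cover on $n$ vertices cannot be solved in time $2^{o(n)}$ [7]. Its *strong* form (SETH) [6] implies that there is no $\delta>0$ for which the satisfiability of CNF formulas $\Phi$ with $n$ variables can be decided in time $2^{(1-\delta)n}|\Phi|^{O(1)}$.

## 3 Refinement Operators: A Negative Result

Algorithm 1 of [14] obtains each pattern from a frequent member of $\mathcal L^k_{\max}$ with one vertex fewer. A small example shows that this does not suffice.

Let $k=3$, $t=2$, and $h\ge5$. Let $\mathcal D$ consist of the unlabeled star $K_{1,3}$ and the unlabeled path on five vertices. The two graphs have no common subtree on four vertices, so the algorithm stops after three small patterns. Now take a path $v_1\dots v_5$ and separate $v_1$ and $v_5$ from all other vertices. This pattern is in $\mathcal L^3_{\max}$ by (K2). It embeds into the path, and it embeds into the star with $v_2$ and $v_4$ mapped to the center. It is therefore frequent, but it is not printed.

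A different refinement operator does not help. A *refinement operator* assigns to each $P$ a set $\rho(P)$ of patterns $Q\succeq P$. It is *locally finite* if all these sets are finite. It is *complete* if every $Q\succ P$ can be reached from $P$ by repeated refinement.

**Theorem 1.** *For every $k\ge2$, the order $(\mathcal L^k_{\max},\preceq)$ on unlabeled patterns has no locally finite and complete refinement operator, and Algorithm 1 of [14] is incomplete.*

*Proof.* Let $k\ge3$ and $j\ge k+2$. Define $F_j$ on the path $v_1\dots v_j$ by separating $v_1$ and the last $k-2$ vertices from all others. By (K2), $F_j\in\mathcal L^k_{\max}$. The remaining vertices induce a path in $\bar F_j$, so every $(k+1)$-clique contains $v_1$ and $v_j$. A large pattern $Q\preceq F_j$ thus contains the whole path, and $Q=F_j$ by the edge count in (K1). A complete operator must therefore produce each of the infinitely many $F_j$ directly from one of the finitely many small patterns.

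Let $k=2$. Define $F$ on the path $v_0\dots v_4$ by the constraints $v_0v_2$, $v_2v_4$, and $v_0v_4$. For $j\ge5$, define $F_j$ on $v_0\dots v_j$ by these three constraints, $v_0v_j$, and $v_4v_i$ for $6\le i\le j$. Then $\bar F_j$ is a triangulation of the polygon $v_0\dots v_j$.

A large pattern $Q\preceq F_j$ occupies a subpath $v_p\dots v_q$ and has the maximum number of edges of an outerplanar graph. Hence $\bar Q$ is an induced subgraph of $\bar F_j$ and contains $v_pv_q$. On five vertices this leaves $v_0\dots v_4$ and possibly $v_4\dots v_8$. The latter is not isomorphic to $F$, because one of its ends is separated from all its other vertices. So $F\preceq Q\preceq F_j$ forces $p=0$ and $q\in\{4,j\}$. A complete operator must thus have $F_j\in\rho(F)$ for all $j$.

Finally, $F_{k+2}$ (for $k\ge3$) and $F$ (for $k=2$) have no predecessor in $\mathcal L^k_{\max}$ with one vertex fewer. Algorithm 1 never prints them, although each is frequent in the database consisting of its own path. ∎

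Theorem 1 rules out one method of enumeration. The next section rules out all efficient methods for $k\ge3$.

## 4 Pattern Mining for Tree-Width at Least Three

Fix $k\ge3$ and put $\ell=\max\{2,k-2\}$. All graphs in the construction are bipartite, with the two sides labeled *black* and *white*. Edges are labeled $x$ or $y$. The same two symbols can serve for vertices and edges, so the alphabet has size two. A *caterpillar* is a path with leaves attached.

### 4.1 The Transaction Graphs

The graph $A$ is a path $a,b,c$, with $b$ white, $ab$ labeled $x$, and $bc$ labeled $y$. In addition, $\ell$ white leaves are attached to $a$ by $y$-edges. We call these leaves *tips*.

The graph $B$ is used only for $k=3$. It is a cycle $p_0p_1p_2p_3$ with $p_0$ black, in which $p_3p_0$ is labeled $y$ and the other edges are labeled $x$. Two white tips are attached to $p_0$ by $y$-edges.

For a word $w=s_1\dots s_m$ over $\{x,y\}$, the caterpillar $T(w)$ has a *spine* with edge labels
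$$x\;s_1s_1\;s_2s_2\cdots s_ms_m\;x,$$
leading from a black *source* to a black *sink*. Each white spine vertex receives two black leaves, one by an $x$-edge and one by a $y$-edge. Finally, one white tip is attached to the source and $\ell-1$ white tips to the sink, all by $y$-edges.

The caterpillar $T(w,w')$ arises from $T(w)$ and $T(w')$ by identifying the two sources and the two tips at the sources. Sources and sinks are called *terminals*. They are the only black vertices of these caterpillars that are incident with both edge labels.

**Lemma 1.** *Let $P=(H,\mathcal C)\in\mathcal L^k_{\max}$ be large. Suppose that $P$ embeds into $A$ and, if $k=3$, also into $B$. Then $H$ has $\ell$ vertices that are mapped to distinct tips by every embedding of $P$ into a graph $T(w)$ or $T(w,w')$.*

*Proof.* Let $\psi$ embed $P$ into $A$. We first show that $H$ has an $x$-edge and that $\psi$ maps $\ell$ pairwise separated vertices to tips.

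If $k\ge4$, then $A$ has $k+1$ vertices, so any $(k+1)$-clique of $\bar P$ is mapped onto $A$. Since $H$ is connected, both claims follow.

Let $k=3$. The image of $H$ is connected and has at least four vertices. It therefore contains the edge $ab$ and a tip. In particular, some vertex $v$ with $\psi(v)=a$ is incident with a $y$-edge. By (K1), $v$ lies in a 4-clique $K$ of $\bar P$. Suppose that $\psi(v')=c$ for some $v'\in K$. Then $v$ and $v'$ are separated black vertices, both incident with $y$-edges. The only black vertex of $B$ incident with a $y$-edge is $p_0$, so $P$ does not embed into $B$, a contradiction. Hence $K$ is mapped onto $A-c$, which contains both tips.

Now let $u$ be one of the $\ell$ vertices found, and let $\varphi$ embed $P$ into $T(w)$ or $T(w,w')$. Take a shortest path in $H$ from $u$ to a vertex $v$ incident with an $x$-edge. This path consists of $y$-edges, so $\psi(v)=a$. Thus $v$ is black and incident with both labels, and $\varphi(v)$ is a terminal. The only white vertices reachable from a terminal along $y$-edges are its tips, so $\varphi(u)$ is a tip. The $\ell$ images are distinct because the vertices are pairwise separated. ∎

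We call these $\ell$ vertices *marked*.

### 4.2 The Lower Bound

Consider an instance of Vertex Cover: a graph on $\{1,\dots,n\}$ with edge set $E\neq\emptyset$, and a bound $1\le r\le n$. Put
$$M=2n+1,\qquad X=2M+2,\qquad w_i=x^i\,y\,x^{M-i}.$$
The spine of $T(w_i)$ then reads $x^{2i+1}\,yy\,x^{X-2i-1}$. The database $\mathcal D$ consists of $A$, of $T(y^r)$, of $T(w_i,w_j)$ for all $ij\in E$, and of $B$ if $k=3$. Put $t=|\mathcal D|$ and $h=X+2r+\ell+1$.

**Lemma 2.** *If a large pattern with at most $h$ vertices is frequent, then there is a vertex cover of size at most $r$.*

*Proof.* Let $(H,\mathcal C)$ be such a pattern. By Lemma 1, its image in $T(y^r)$ contains all $\ell$ tips. Being connected, the image contains the $\ell$ edges at the tips and the $2r$ spine edges labeled $y$.

Let $ij\in E$. No terminal of $T(w_i,w_j)$ has $\ell$ tips, so some path of $H$ is mapped to a walk between two different terminals. A walk in a tree traverses the edges of the path between its ends in order. Consequently:

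> $(*)$ The spine word of $T(w_i)$ or of $T(w_j)$ is a subsequence of the edge labels along some path of $H$.

So $H$ has at least $X$ edges labeled $x$ and at least $2r+\ell$ labeled $y$. It has at most $h-1$ edges, so both bounds are attained. Moreover, all $x$-edges lie on one path. Let $\pi$ be the shortest path containing them.

The $y$-edges of $H$ are mapped injectively into $T(y^r)$, so every marked vertex is a leaf of $H$. As $\pi$ begins and ends with $x$-edges, it avoids the $\ell$ edges at the marked vertices. It therefore has at most $2r$ edges labeled $y$.

Orient $\pi$, and let *gap $g$* be its part between the $g$-th and the $(g+1)$-st $x$-edge. At most $r$ gaps contain two or more $y$-edges. Let $U$ be the set of all $i\in\{1,\dots,n\}$ for which gap $2i+1$ or gap $X-2i-1$ does so. These $2n$ gap numbers are distinct, since $2i+1\le2n+1<X-2j-1$ for all $i,j\le n$. Hence $|U|\le r$. The subsequence in $(*)$ uses all $X$ edges labeled $x$, in one of the two directions of $\pi$. So $U$ contains $i$ or $j$ for every $ij\in E$. ∎

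**Lemma 3.** *If there is a vertex cover of size at most $r$, then a large pattern with $h$ vertices is frequent.*

*Proof.* Let $U$ be a cover of size exactly $r$. Obtain the word $W$ from $x^M$ by inserting a $y$ after the $i$-th $x$ for each $i\in U$. Let $H$ be the spine of $T(W)$ together with the $\ell$ tips. It has $h$ vertices. Give a spine vertex *type* $b$ if it is white, type $c$ if it is black and lies between two $y$-edges of the spine, and type $a$ otherwise. Adjacent spine vertices have different types.

Separate each tip from all other vertices. For $k=3$ this already gives a 3-tree by (K2).

For $k\ge4$, we also extend the spine to a 2-tree in which adjacent vertices have different types. Make a triangle of three consecutive spine vertices of types $a,b,c$. Then move outward in each direction, maintaining a triangle that contains the last vertex reached. Join the next vertex to the two vertices of this triangle whose types differ from its own. One of them is its predecessor, and the new triangle again has all three types. Adding the $k-2$ tips gives a $k$-tree by (K2).

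Mapping each spine vertex to its type, and the tips to distinct tips, is an embedding into $A$.

Next let $w$ be a subsequence of $W$, and fix an occurrence of it. Map the terminals and tips of $H$ to those of $T(w)$. For each letter of $W$ in the occurrence, advance two edges along the spine of $T(w)$. For each other letter, visit the leaf with that edge label and return. No spine vertex is mapped to a tip. Type $b$ goes to white vertices, type $a$ to black vertices with an $x$-edge, and type $c$ to black vertices without one. Hence all constraints hold. Since $y^r$ and all $w_i$ with $i\in U$ are subsequences of $W$, the pattern embeds into $T(y^r)$ and into every $T(w_i,w_j)$ in $\mathcal D$.

Finally, let $k=3$. As $W$ begins and ends with $x$, the spine begins and ends with $xxx$. Map these parts to $p_0p_1p_2p_3$ and $p_3p_2p_1p_0$. In between, map each pair $xx$ to $p_3p_2p_3$ and each pair $yy$ to $p_3p_0p_3$. Map the tips to the two tips of $B$. This is an embedding into $B$. ∎

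We can now state the main lower bound.

**Theorem 2.** *Let $k\ge3$. Deciding whether an instance of FMCTM$_k$ has an output pattern with more than $k$ vertices is NP-complete. This holds for two labels and for databases of bounded-degree caterpillars, together with the graph $B$ if $k=3$. On these databases, for every function $f$:*

1. *FMCTM$_k$ cannot be solved in time $f(N)\,I^{O(1)}$ unless P = NP;*
2. *FMCTM$_k$ cannot be solved in time $f(N)\,2^{o(h)}I^{O(1)}$ unless ETH fails.*

*Proof.* The decision problem is in NP, since the pattern can be guessed and tested. It is NP-hard by Lemmas 2 and 3.

If there is no vertex cover of size at most $r$, all output patterns are small. Then $N$ is at most a constant $c_k$. Run the listing algorithm for the maximum time its bound allows for $N\le c_k$. A cover exists if and only if the algorithm prints a large pattern or fails to stop. This proves 1. It also proves 2, because $h=O(n)$. ∎

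By (K5), testing all patterns takes time $2^{O(h)}I^{O(1)}$. Under ETH, exhaustive search is therefore optimal up to the constant in the exponent.

Omitting redundant patterns does not help either. A small pattern embeds into a graph with at most $k$ vertices, whereas a large one does not. So both lower bounds hold for algorithms that need to print only one output pattern from each model equivalence class.

### 4.3 Two Labels Are Necessary for Tree-Width Three

For $k=3$, the alphabet in Theorem 2 cannot be reduced.

**Proposition 1.** *On unlabeled graphs, FMCTM$_3$ can be solved in incremental polynomial time.*

*Proof.* We first show that if a large pattern $(H,\mathcal C)$ is frequent, then so is a large pattern with at most five vertices. Let $G_1,\dots,G_t$ be the connected components containing its images in $t$ transaction graphs. Each has at least four vertices. If none is a star, each contains a path on four vertices, and this path with all pairs separated is frequent.

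If some $G_i$ is a star, one side of the bipartition of $H$ is mapped to its center. A 4-clique then has at least three vertices on the other side. Hence no $G_i$ is a path or a cycle on four vertices. So every $G_i$ contains $K_{1,3}$ or a path on five vertices, and the five-vertex pattern at the start of Sect. 3 is frequent.

Now suppose that a large pattern $P$ with at most five vertices is frequent. Take a tree edge $uv$ and a 4-clique $\{u,v,p,q\}$ containing it. Attach an arbitrary rooted tree at $u$, and separate its new vertices from $p$ and $q$. The result is in $\mathcal L^3_{\max}$. It is frequent, since the levels of the new tree can be mapped alternately to the images of $v$ and $u$. If the result has $j$ vertices, the rooted tree is determined by one of at most $j^5$ positions of $P$ in it. So there are $2^{\Omega(j)}$ frequent patterns with $j$ vertices.

The algorithm tests all patterns in order of size, up to $h$, and stops after size five if it has found no large one. By (K5), the work for size $j$ is $2^{O(j)}I^{O(1)}$. This is polynomial in $I$ and in the number of smaller patterns already printed. ∎

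## 5 Pattern Mining for Tree-Width Two

### 5.1 The Mining Algorithm

For $k=1$ there are no constraints, and every tree with an edge arises from a smaller one by adding a leaf. Keep the frequent patterns found in a queue and a dictionary, and print and extend one pattern per round. This gives polynomial delay.

For $k=2$ we circumvent Theorem 1 by combining *two* patterns. Take disjoint copies of $P_1,P_2\in\mathcal L^2_{\max}$. Choose an edge $z_iu_i$ in each $\bar P_i$, where $z_1$ and $z_2$ have the same label. Identify $z_1$ and $z_2$, and add the constraint $u_1u_2$. We call the result a *join* of $P_1$ and $P_2$. It is in $\mathcal L^2_{\max}$ by (K4).

**Lemma 4.** *Every $P\in\mathcal L^2_{\max}$ with $j\ge3$ vertices is a join of two smaller patterns $P_1,P_2\preceq P$.*

*Proof.* Let $e$ be the number of edges of $\bar P$ that lie in exactly one triangle. Counting incidences between edges and triangles with (K1) gives
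$$e+2(2j-3-e)\le3(j-2),$$
that is, $e\ge j$. There are only $j-1$ tree edges. So some *constraint* $u_1u_2$ lies in exactly one triangle $u_1u_2z$.

We claim that deleting an edge $u_1u_2$ that lies in a unique triangle $u_1u_2z$ splits any 2-tree into two parts with the following properties. They share only $z$, they contain $zu_1$ and $zu_2$ respectively, and each is an edge or a 2-tree. This is clear for a triangle. Otherwise, let $v$ be the last vertex in the construction. If $v\in\{u_1,u_2\}$, the parts are the edge $zv$ and the 2-tree without $v$. If not, $u_1u_2$ already lies in a triangle before $v$ is added, so $v$ is attached to a different edge. Split the 2-tree without $v$ by induction, and add $v$ to the part containing that edge.

The tree of $P$ does not use $u_1u_2$, and the parts share only $z$. It therefore induces a subtree on each part. This gives $P_1$ and $P_2$. ∎

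The algorithm closes the set of frequent edges under frequent joins.

```
Listing frequent patterns by joins (k = 2)

1: print the frequent one-vertex patterns; stop if h = 1
2: L := list of the frequent two-vertex patterns
3: for i = 1, 2, ... while i ≤ |L| do
4:     print L[i]
5:     for all j ≤ i and all joins P of L[i] and L[j] do
6:         if P has at most h vertices, is frequent, and is not in L then
7:             append P to L
```

**Theorem 3.** *The algorithm solves FMCTM$_2$ with delay $i\cdot I^{O(1)}$ after the $i$-th output, and hence in total time $N^2I^{O(1)}$.*

*Proof.* Every printed pattern is a valid output and is printed once. If $P$ is frequent, so are the two patterns of Lemma 4. Completeness follows by induction on the number of vertices. Round $i$ examines $O(ih^2)$ joins. Each is tested in polynomial time if the canonical codes of the members of $L$ are stored in a trie. ∎

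### 5.2 The Quadratic Bound Is Optimal

We build a database in which the two halves of a truth assignment can only be grown independently, from the two ends of a path. The halves can be joined exactly if they satisfy a given formula.

Fix an integer $\beta\ge1$. Let $\Phi$ be a CNF formula with $n=2m\beta$ variables, divided into *blocks* $1,\dots,2m$ of $\beta$ variables each. All graphs are again bipartite, with black and white sides. The edge labels are $x$ and the following *letters*: $\sigma$, $\tau$, and the triples in
$$\{\mathrm L,\mathrm R\}\times\mathbb Z_3\times\{0,1\}^\beta .$$
The third component of a triple is its *value*. Let $\Lambda_i$ consist of the triples that begin with $(\mathrm L,i\bmod3)$ if $1\le i\le m$, and with $(\mathrm R,i\bmod3)$ if $m<i\le2m$. Its members represent the assignments to block $i$. Put $\Lambda_0=\{\sigma\}$ and $\Lambda_{2m+1}=\{\tau\}$.

The *kind* of a triple is the pair of its first two components. The letters $\sigma$ and $\tau$ are kinds of their own. Two different kinds are *compatible* if they are $\sigma$ and $\tau$, or $\sigma$ and an L-kind, or $\tau$ and an R-kind. All other pairs of different kinds are *incompatible*.

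We use two types of graphs.

*Chains.* Given nonempty sets $S_i\subseteq\Lambda_i$, a chain has a black vertex $(i,a)$ on *level* $i$ for each $a\in S_i$. Every two vertices $(i,a)$ and $(i+1,a')$ are connected by their own path with labels $a,x,x,x,x,a'$, called a *link*. We write $G_i[S]$ for the chain with $S_i=S$ and $S_j=\Lambda_j$ for $j\ne i$.

*Filters.* Let $g$ map letters to black vertices, depending only on the kind, and let $Z$ be a set of black vertices. The filter $Q(g,Z)$ has one white vertex joined to all of $Z$ by $x$-edges. For each letter $a$ and each $z\in Z\setminus\{g(a)\}$, it also has a white vertex joined to $g(a)$ by an $a$-edge and to $z$ by an $x$-edge.

The database consists of the following graphs.

- **(D1)** A star with a white center and one edge for each edge label.
- **(D2)** For each incompatible pair $\kappa,\kappa'$, the filter in which $g$ identifies exactly these two kinds and $Z$ is a single vertex outside the range of $g$.
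- **(D3)** For each incompatible pair $\kappa,\kappa'$, the filter in which $g$ is injective on kinds and $Z=\{g(\kappa),g(\kappa')\}$.
- **(D4)** For each block $i$, the disjoint union of the chains $G_i[\{a\}]$ over $a\in\Lambda_i$.
- **(D5)** For each clause, the disjoint union of one chain $G_i[S]$ per literal. Here $i$ is the block of the literal and $S\subseteq\Lambda_i$ is the set of letters satisfying it.

Put $t=|\mathcal D|$ and $h=12m+7$. For fixed $\beta$, the instance has size polynomial in $|\Phi|$.

In a pattern that embeds into (D1), all edges at a black vertex have the same label. We say that the vertex *carries* this label, and call it an *$x$-vertex* or a *letter vertex* accordingly.

**Lemma 5.** *If $\Phi$ is satisfiable, some output pattern contains both $\sigma$ and $\tau$.*

*Proof.* Let $a_1,\dots,a_{2m}$ represent a satisfying assignment. Let $H$ be the chain with $S_i=\{a_i\}$. It is a path on $h$ vertices from $p=(0,\sigma)$ to $q=(2m+1,\tau)$, and its middle vertex $o$ is white. Separate $p$ from all other vertices up to and including $o$. Do the same for $q$ from the other end, and separate $p$ from $q$. The result is a 2-tree, built from the triangle $poq$ by moving from $o$ toward each end.

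The pattern embeds injectively into the graphs (D4) and (D5). For the other graphs, only constraints between two black vertices need checking. Each joins $p$ or $q$ to an $x$-vertex or to a letter vertex of compatible kind. In particular, the pattern embeds into (D1).

In a filter, map each vertex carrying a letter $a$ to $g(a)$. Compatible kinds receive different images. An $x$-vertex $u$ is at distance two from exactly one letter vertex, carrying $a$, say. It is separated from exactly one of $p$ and $q$, carrying $a'$, say. The kinds of $a$ and $a'$ are equal or compatible, so $Z\setminus\{g(a),g(a')\}$ is nonempty. Map $u$ into this set. By the definition of a filter, the map extends to the white vertices, and it satisfies all constraints. ∎

**Lemma 6.** *If $\Phi$ is unsatisfiable, no output pattern contains both $\sigma$ and $\tau$, and $N\le\gamma^h2^{n/2}$ for a constant $\gamma$ independent of $\beta$.*

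*Proof.* The *skeleton* of a pattern arises by replacing each letter with its kind. Skeletons use a fixed alphabet. By (K5), at most $\gamma^h$ of them have at most $h$ vertices. We show that each is the skeleton of at most $2^{m\beta}=2^{n/2}$ frequent patterns. This is clear for patterns with at most one edge, so let $P=(H,\mathcal C)$ be large and frequent.

*Kinds.* By (D1), the white vertices are independent in $\bar P$, and so are the $x$-vertices. By (K3), the black vertices induce a connected subgraph of $\bar P$. Two letter vertices of incompatible kinds are not separated, by (D2). Nor are they both separated from one $x$-vertex, since that vertex would have no available image in (D3). Hence any two letter vertices are connected by a sequence of letter vertices in which successive kinds are equal or compatible. It follows that:

- if $\sigma$ occurs but $\tau$ does not, no R-kind occurs;
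- if $\tau$ occurs but $\sigma$ does not, no L-kind occurs;
- if neither occurs, at most one kind occurs.

*Levels.* As $H$ is connected, an embedding into a graph (D4) or (D5) goes into a single chain. It assigns a level to each letter vertex. Call two letter vertices *consecutive* if no letter vertex lies between them in $H$. The path between them is mapped into one link, so their images are equal or are the two ends of that link. Their levels thus differ by $-1$, $0$, or $1$. Kinds determine levels modulo 3, so they determine this difference.

This has two consequences. If only one kind occurs, all letter vertices have the same image and carry the same letter. If $\sigma$ or $\tau$ occurs, the skeleton determines all levels, independently of the embedding. In the latter case, (D4) forces all vertices on level $i$ to carry one letter $a_i$.

*Counting.* If both $\sigma$ and $\tau$ occurred, every level would occur, and by (D5) the letters $a_1,\dots,a_{2m}$ would satisfy every clause. This is impossible. If just one of them occurs, $P$ is determined by its skeleton and the values of the $m$ blocks on that side. If neither occurs, $P$ is determined by its skeleton and at most one value. ∎

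**Theorem 4.** *For every $0<\varepsilon\le1$ there is a finite alphabet over which FMCTM$_2$ cannot be solved in time $N^{2-\varepsilon}I^{O(1)}$, unless SETH fails. In particular, under SETH, FMCTM$_2$ on labeled graphs cannot be solved with polynomial delay.*

*Proof.* Choose $\beta$ with $\gamma^{12/\beta}\le2^{\varepsilon/4}$. This fixes the alphabet. Suppose that an algorithm with the stated running time exists. Given $\Phi$, add fewer than $2\beta$ unused variables so that $2\beta$ divides $n$, and build the instance above.

Run the algorithm for the time its bound allows for $N=\gamma^h2^{n/2}$. Since $h=6n/\beta+7$, this takes time at most
$$\gamma^{12n/\beta}\,2^{(1-\varepsilon/2)n}\,|\Phi|^{O(1)}\le2^{(1-\varepsilon/4)n}\,|\Phi|^{O(1)}.$$
By Lemmas 5 and 6, $\Phi$ is satisfiable if and only if the algorithm fails to stop or prints a pattern containing both $\sigma$ and $\tau$. This contradicts SETH. Polynomial delay would give total time $N\cdot I^{O(1)}$, which is the case $\varepsilon=1$. ∎

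## 6 Concluding Remarks

For labeled graphs, and unless P = NP, the incremental polynomial bound stated in [14] is attainable exactly for $k\le2$. Under SETH, it can be strengthened to polynomial delay only for $k=1$. The hardness begins at $k=3$, the value at which the experiments in [14] come close to the predictive performance of frequent subgraphs.

Our results do not affect the polynomial matching procedure of [14] or its experimental findings. Its algorithm still lists the frequent patterns that can be dismantled by repeatedly deleting a vertex that is both a leaf and simplicial. These patterns are a tractable replacement for $\mathcal L^k_{\max}$, although the example in Sect. 3 shows that the restriction loses frequent patterns even up to model equivalence.

Two cases remain open. The first is whether FMCTM$_k$ is output polynomial on unlabeled graphs for $k\ge4$. The second is whether FMCTM$_2$ can be solved with polynomial delay over very small alphabets, since the alphabet in Theorem 4 is a large constant.
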